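\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Gra}{\mathcal{G}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\pro}[2]{\mathcal{P}_{#1}\left\{#2\right\}}

\title{A Short Convergence Proof for Gradient Play\\
in $n$-Cluster Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tatarenko, Zimmermann, and Adamy proved that distributed gradient play with inexact gradients converges almost surely to the Nash equilibrium of a strictly monotone $n$-cluster game. We give a short, self-contained proof of this theorem. If the agents of some cluster disagree, averaging brings the system closer to the equilibrium. If they all agree, the gradient step does. Compactness merges these two facts into one inequality, which can be iterated along each sample path. The proof needs neither a consensus estimate nor a supermartingale convergence theorem. It also shows that Lipschitz continuity of the gradients, square summability of the step sizes, and the second-moment condition on the errors can all be dropped.
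\end{abstract}

\section{Introduction}
Many multi-agent systems consist of teams whose members cooperate with each other and compete with everyone else. Companies that operate several factories and sell in a common market are an example. An \emph{$n$-cluster game} models such a system. Every agent has a private cost that depends on all actions, and every cluster tries to minimize the average cost of its members. Since no agent knows the objective of its cluster, an equilibrium has to be found through local communication.

Equilibrium seeking in these games has been studied in continuous time \cite{Ye}, in discrete time with exact gradients \cite{Meng}, and with gradient-free updates \cite{PangHu}. Tatarenko, Zimmermann, and Adamy \cite{TZA} consider agents who estimate gradients from observed cost values. Their main result \cite[Theorem~4]{TZA} is the almost sure convergence of projected gradient play in strictly monotone games. Their proof, the only one we know of, has three stages. First, it bounds the deviations of the agents from their cluster averages by adapting \cite[Lemma~8]{NOP}, which rests on the geometric convergence of products of mixing matrices. Next, it moves all gradients to these averages by Lipschitz estimates and shows that the resulting errors are summable. Finally, it applies the Robbins--Siegmund theorem \cite{RS} and extracts a convergent subsequence.

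The proof given here avoids all three stages. It uses the same Lyapunov function as \cite{TZA}, but keeps a term that is discarded there, namely the decrease caused by averaging. This decrease is not multiplied by the step size. Hence, for small steps, it outweighs the gradient term everywhere except near consensus, where strict monotonicity applies. Cluster averages never appear, and consensus is a consequence of convergence rather than a prerequisite for it.

Several ingredients have precedents. In strongly monotone games, a heavily weighted consensus term is known to compensate for the loss of monotonicity away from consensus \cite{GP,TSN}. Our Proposition~\ref{prop:step} is a qualitative counterpart, proved by the kind of compactness argument behind the Finsler--Debreu lemma on quadratic forms \cite{Debreu}. Exact formulas for the decrease under averaging are standard in consensus theory \cite{NL}. The distinction between iterates inside and outside a small neighborhood of the solution is classical for subgradient methods. Wang and Ren \cite{WR} use it to remove square summability in distributed optimization. Lastly, the stacked iteration resembles the hybrid steepest descent method \cite{YO} and its relative in \cite{CGRZ}. Both \cite{WR} and \cite{CGRZ} first establish separately that the iterates approach the consensus or fixed point set, a step that is not needed below.

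Section~\ref{sec:problem} describes the game, and Section~\ref{sec:main} contains the algorithm and the convergence proof. The next two sections are supplements on which that proof does not depend. Section~\ref{sec:grad} extends the argument to the one-point estimator of \cite{TZA}, and Section~\ref{sec:example} shows that bipartite graphs must be excluded. Section~\ref{sec:conclusion} concludes.

\textbf{Notations.}
We write $[n]=\{1,\ldots,n\}$, and $(u,v)$ and $\|u\|$ for the Euclidean inner product and norm. The closed ball of radius $r$ around $p$ is $\B_r(p)$. The projection onto a closed convex set $Q$ is $\pro{Q}{\cdot}$; it is non-expansive. Given a filtration $\{\cF_t\}$, we abbreviate $\E\{\cdot\,|\,\cF_t\}$ to $\E_t$.

\section{Nash Equilibrium Seeking}\label{sec:problem}
\subsection{Problem Formulation}
Cluster $i\in[n]$ has $n_i$ agents. Its action $x_i$ lies in the product $\Om_i\subseteq\R^{m_i}$ of their action sets, and the joint action $x=(x_i,x_{-i})$ lies in $\Om=\Om_1\times\cdots\times\Om_n$. Agent $j$ of cluster $i$ has a cost $J_i^j:\Om\to\R$ that is differentiable in $x_i$, with partial gradient $\nabla_iJ_i^j$. The cost of the cluster is $J_i=\frac1{n_i}\sum_jJ_i^j$. Its agents communicate over an undirected graph $\Gra_i$ on $[n_i]$, in which loops are allowed.

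\begin{assumption}\label{as:mon}
The sets $\Om_i$ are convex, and the game mapping $\bF=(\nabla_1J_1,\ldots,\nabla_nJ_n)$ is strictly monotone: $(\bF(x)-\bF(y),x-y)>0$ for all distinct $x,y\in\Om$.
\end{assumption}

\begin{assumption}\label{as:cont}
All $\nabla_iJ_i^j$ are continuous on $\Om$.
\end{assumption}

\begin{assumption}\label{as:comp}
All $\Om_i$ are nonempty and compact.
\end{assumption}

\begin{assumption}\label{as:graph}
Each $\Gra_i$ is connected and not bipartite, where a loop counts as an odd cycle. The mixing matrix $W_i=[w^i_{jl}]$ is doubly stochastic, and $w^i_{jl}>0$ exactly when $j$ and $l$ are adjacent.
\end{assumption}

Assumptions~\ref{as:mon}--\ref{as:comp} follow from their counterparts in \cite{TZA}, which also require Lipschitz gradients and a ball inside each $\Om_i$. Assumption~\ref{as:graph} spells out conventions that are partly implicit there. The proof in \cite{TZA} uses both the row and the column sums of $W_i$ in its inequality~(8), and it relies on \cite{NOP}, whose Assumptions~2 and~3 require doubly stochastic weights with positive diagonal. Such weights give a loop at every vertex, so they are covered here. On bipartite graphs the theorem is false (Section~\ref{sec:example}).

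\begin{definition}
A \emph{Nash equilibrium} is a point $x^*\in\Om$ such that $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$ over $\Om_i$ for every $i$.
\end{definition}

\subsection{Existence and Uniqueness of the Equilibrium}
We need one standard fact about the game (see \cite{FP}), and recall its proof.

\begin{theorem}\label{th:exist}
Under Assumptions~\ref{as:mon}--\ref{as:comp}, there is exactly one Nash equilibrium $x^*$, and
\begin{equation}\label{eq:stable}
(\bF(x),x-x^*)>0\quad\text{for all }x\in\Om\setminus\{x^*\}.
\end{equation}
\end{theorem}
\begin{proof}
Monotonicity of $\bF$ makes each $J_i$ convex in $x_i$. Hence $y\in\Om$ is an equilibrium if and only if $(\bF(y),x-y)\ge0$ for all $x\in\Om$, that is, $y=\pro{\Om}{y-\bF(y)}$. Brouwer's fixed point theorem provides such a point $x^*$, and strict monotonicity then gives \eqref{eq:stable}. Any equilibrium $y$ satisfies $(\bF(y),y-x^*)\le0$, so it equals $x^*$.
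\end{proof}

\section{Main Results}\label{sec:main}
\subsection{Gradient play in stacked form}
In the algorithm of \cite{TZA}, agent $j$ of cluster $i$ stores an estimate $x_i^{(j)}\in\Om_i$ of its cluster's action and plays its own component of this vector. These components form the joint action $x(t)$. From arbitrary feasible initial estimates, the agents iterate
\begin{align}
x_i^{(j)}(t+1)&=\pro{\Om_i}{\sum_{l=1}^{n_i}w^i_{jl}x_i^{(l)}(t)-\alpha_td_i^j(t)},\label{eq:alg}\\
d_i^j(t)&=\nabla_iJ_i^j\big(x_i^{(j)}(t),\tilde x_{-i}(t)\big)+e_i^j(t).\label{eq:err}
\end{align}
Here $\alpha_t>0$ is the step size and $e_i^j(t)$ is a random error. The vector $\tilde x_{-i}(t)$ consists of the current estimate of one agent from each cluster $k\ne i$. An oracle picks these agents arbitrarily, and its picks may depend on $i$, $j$, and $t$. We call the list of all picks at time $t$ the \emph{selection} $s_t$. It belongs to a finite set $S$.

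Stack all estimates into a state $\bx=(x_i^{(j)})_{i,j}$ in the compact convex set $K=\prod_i(\Om_i)^{n_i}$. For stacked vectors we use the inner product
\[
\langle\bx,\by\rangle=\sum_{i=1}^n\frac1{n_i}\sum_{j=1}^{n_i}\big(x_i^{(j)},y_i^{(j)}\big)
\]
and its norm. Projection onto $K$ then acts block by block. Let $\bW\bx$ have the blocks $v_i^j=\sum_lw^i_{jl}x_i^{(l)}$, and let $\bG_s(\bx)$ have the blocks $\nabla_iJ_i^j(x_i^{(j)},\tilde x_{-i})$ given by the selection $s$. Then \eqref{eq:alg}--\eqref{eq:err} read
\begin{equation}\label{eq:stack}
\begin{aligned}
\by_t&=\bW\bx_t-\alpha_t\bG_{s_t}(\bx_t),\\
\bx_{t+1}&=\pro{K}{\by_t-\alpha_t\be_t}.
\end{aligned}
\end{equation}
Let $\bx^*$ be the state in which all agents of each cluster $i$ store $x_i^*$, and put $V(\bx)=\|\bx-\bx^*\|^2$.

\subsection{Convergence}
The following proposition concerns a single error-free step from an arbitrary state.

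\begin{proposition}\label{prop:step}
Under Assumptions~\ref{as:mon}--\ref{as:graph}, for every $\eps>0$ there is $c>0$ such that
\[
V\big(\bW\bx-\alpha\bG_s(\bx)\big)\le\max\{V(\bx)-c\alpha,\;2\eps\}
\]
for all $\bx\in K$, $s\in S$, and $\alpha\in(0,c]$.
\end{proposition}
\begin{proof}
Let $M$ bound all $\|\bG_s\|$ on $K$. Expanding the square gives
\begin{multline}\label{eq:expand}
V\big(\bW\bx-\alpha\bG_s(\bx)\big)\\
\le V(\bx)-D(\bx)-\alpha H(\bx)+\alpha^2M^2,
\end{multline}
where $D$ and $H$ are the continuous functions
\begin{align*}
D(\bx)&=V(\bx)-V(\bW\bx),\\
H(\bx)&=2\min_{s\in S}\langle\bG_s(\bx),\bW\bx-\bx^*\rangle.
\end{align*}
We claim that on $K\setminus\{\bx^*\}$
\begin{equation}\label{eq:key}
D\ge0,\quad\text{and}\quad H>0\text{ wherever }D=0.
\end{equation}
Indeed, Jensen's inequality gives
\[
\|v_i^j-x_i^*\|^2\le\sum_lw^i_{jl}\|x_i^{(l)}-x_i^*\|^2,
\]
with equality only if all neighbors of $j$ store the same vector. The columns of $W_i$ sum to one, so adding these inequalities with weights $1/n_i$ yields $D(\bx)\ge0$. If $D(\bx)=0$, they are all equalities, so agents joined by a walk of even length store the same vector. In a connected non-bipartite graph, any two vertices are joined by such a walk. Thus there is $x\in\Om\setminus\{x^*\}$ with $x_i^{(j)}=x_i$ for all $i,j$. Then $\bW\bx=\bx$, the selection is irrelevant, and $H(\bx)=2(\bF(x),x-x^*)>0$ by \eqref{eq:stable}. This proves \eqref{eq:key}.

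Now consider the compact subsets of $K$
\[
A_c=\big\{V\ge\eps,\ \ D/c+H\le c(1+M^2)\big\},\qquad c>0.
\]
They shrink as $c\downarrow0$. A point common to all of them would have $V\ge\eps$, $D=0$, and $H\le0$, contrary to \eqref{eq:key}. Hence $A_c$ is empty for all small $c$. Fix such a $c$ with $(\sqrt\eps+cM)^2\le2\eps$, and let $0<\alpha\le c$. If $V(\bx)\ge\eps$, then
\[
D(\bx)+\alpha H(\bx)\ge\alpha\big(D(\bx)/c+H(\bx)\big)\ge c\alpha+\alpha^2M^2,
\]
and \eqref{eq:expand} gives the bound $V(\bx)-c\alpha$. If $V(\bx)<\eps$, then also $V(\bW\bx)<\eps$, and the triangle inequality gives the bound $(\sqrt\eps+cM)^2\le2\eps$.
\end{proof}

To iterate this bound we impose the following condition.

\begin{assumption}\label{as:step}
We have $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. For some filtration $\{\cF_t\}$ and all $i,j$,
\[
\sum_t\alpha_t\E_t\|e_i^j(t)\|<\infty\quad\text{almost surely.}
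\]
\end{assumption}

Assumption~5 of \cite{TZA} uses the filtration generated by the iterates, requires $\sum_t\alpha_t^2<\infty$ in place of $\alpha_t\to0$, and adds the condition $\sum_t\alpha_t^2\E_t\|e_i^j(t)\|^2<\infty$. The next theorem therefore contains \cite[Theorem~4]{TZA}.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:mon}--\ref{as:step}, the iterates \eqref{eq:alg} satisfy $x_i^{(j)}(t)\to x_i^*$ almost surely for all $i,j$. In particular, $x(t)\to x^*$ almost surely.
\end{theorem}
\begin{proof}
Let $R$ be the diameter of $K$. The function $V$ is $2R$-Lipschitz on $K$, and $\mathcal P_K$ is non-expansive and fixes $\bx^*$. So \eqref{eq:stack} gives
\[
V(\bx_{t+1})\le V(\pro{K}{\by_t})+\xi_t\le V(\by_t)+\xi_t
\]
with $\xi_t=2R\alpha_t\|\be_t\|$. By Assumption~\ref{as:step} and Lemma~\ref{lem:levy} in the Appendix, $\sum_t\alpha_t\|e_i^j(t)\|<\infty$ almost surely for all $i,j$. Thus, on almost every sample path,
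\begin{equation}\label{eq:path}
V(\bx_{t+1})\le V(\by_t)+\xi_t\ \text{ and }\ \sum_t\xi_t\text{ converges}.
\end{equation}

Fix such a path, fix $\eps>0$, and take $c$ from Proposition~\ref{prop:step}. Put $\tau_t=\sum_{k\ge t}\xi_k$ and $U_t=V(\bx_t)+\tau_t$. Choose $T$ such that $\alpha_t\le c$ and $\tau_t\le\eps$ for all $t\ge T$. For these $t$, \eqref{eq:path} and Proposition~\ref{prop:step} give
\[
U_{t+1}\le V(\by_t)+\tau_t\le\max\{U_t-c\alpha_t,\;3\eps\}.
\]
By induction,
\[
U_t\le\max\Big\{U_T-c\sum_{k=T}^{t-1}\alpha_k,\;3\eps\Big\}.
\]
Since $\sum_k\alpha_k=\infty$ and $\tau_t\to0$, it follows that $\limsup_tV(\bx_t)\le3\eps$. As $\eps$ was arbitrary, $\bx_t\to\bx^*$.
\end{proof}

\section{Gradient Estimations}\label{sec:grad}
Suppose that $\B_{r_i}(p_i)\subseteq\Om_i$ for each $i$, and let $0<\sigma_t<\min_ir_i$. The one-point estimator of \cite{TZA}, which goes back to \cite{Bravo,Flaxman}, works as follows. Each agent draws a direction $z_i^j$ uniformly from the unit sphere of $\R^{m_i}$ and sets, with the time argument omitted,
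\begin{equation}\label{eq:one}
\begin{aligned}
\hat x_i^{(j)}&=\Big(1-\frac{\sigma_t}{r_i}\Big)x_i^{(j)}+\frac{\sigma_t}{r_i}\big(p_i+r_iz_i^j\big),\\
d_i^j&=\frac{m_i}{\sigma_t}\,J_i^j\big(\hat x_i^{(j)},\hat x_{-i}\big)\,z_i^j.
\end{aligned}
\end{equation}
Here $\hat x_{-i}$ consists of the query points of the agents picked by the oracle.

Equation~(18) of \cite{TZA} asserts that $\E_t\|e_i^j(t)\|=O(\sigma_t)$ for this estimator. In general, this bound holds only for the bias $\|\E_te_i^j(t)\|$. For instance, if $J_i^j\ge1$ and $\sigma_t\to0$, then $\|d_i^j(t)\|\ge m_i/\sigma_t$, so $\|e_i^j(t)\|\to\infty$. Both Assumption~\ref{as:step} and its counterpart in \cite{TZA} then fail. Our argument covers the estimator nevertheless, because \eqref{eq:path} does not require $\xi_t\ge0$.

In this section $\alpha_t$ and $\sigma_t$ are deterministic, and $\cF_t$ is generated by $\bx_0$, the selections $s_0,\ldots,s_t$, and the directions drawn before time $t$. The directions drawn at time $t$ are assumed independent of each other and of $\cF_t$.

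\begin{theorem}\label{th:one}
In addition to Assumptions~\ref{as:mon}--\ref{as:graph}, suppose that all $J_i^j$ are continuous and all $\nabla_iJ_i^j$ are Lipschitz on $\Om$. If
\[
\sum_t\alpha_t=\infty,\quad\sum_t\alpha_t\sigma_t<\infty,\quad\sum_t\frac{\alpha_t^2}{\sigma_t^2}<\infty,
\]
then the iterates \eqref{eq:alg} with the estimator \eqref{eq:one} satisfy $\bx_t\to\bx^*$ almost surely.
\end{theorem}
\begin{proof}
Since $\sigma_t$ is bounded, $\alpha_t\to0$. By non-expansiveness, $V(\bx_{t+1})\le V(\by_t-\alpha_t\be_t)=V(\by_t)+\xi_t$, where now
\[
\xi_t=\alpha_t^2\|\be_t\|^2-2\alpha_t\langle\be_t,\by_t-\bx^*\rangle.
\]
By the last paragraph of the proof of Theorem~\ref{th:main}, it suffices to show that $\sum_t\xi_t$ converges almost surely. All implied constants below are deterministic.

The costs and their gradients are bounded, so $\|\be_t\|=O(1/\sigma_t)$. Condition on $\cF_t$ and on the current directions of the clusters other than $i$. Then $\hat x_{-i}$ is fixed, and $\hat x_i^{(j)}$ is uniform on the boundary of a ball of radius $\sigma_t$, which lies in $\Om_i$ by convexity. By the divergence theorem, the conditional mean of $d_i^j$ is the average of $\nabla_iJ_i^j(u,\hat x_{-i})$ over $u$ in this ball. All these arguments are within $O(\sigma_t)$ of $(x_i^{(j)},\tilde x_{-i})$. Hence $\|\E_t\be_t\|=O(\sigma_t)$.

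As $\by_t$ is bounded, we obtain
\[
\xi_t=O\Big(\frac{\alpha_t^2}{\sigma_t^2}+\alpha_t\sigma_t\Big)-2\alpha_t\langle\be_t-\E_t\be_t,\by_t-\bx^*\rangle.
\]
The first term is absolutely summable. The second is a martingale difference of size $O(\alpha_t/\sigma_t)$, because $\by_t$ is $\cF_t$-measurable. Its partial sums form an $L^2$-bounded martingale, which converges almost surely.
\end{proof}

\section{An Example on Bipartite Graphs}\label{sec:example}
Let $\Gra_1$ be any connected bipartite graph, and let $W_1$ be a stochastic matrix supported on its edges. Take $\Om_i=[-1,1]^{n_i}$ and $J_i^j(x)=\frac12\|x_i\|^2$ for all $i,j$, so that $\bF(x)=x$ and $x^*=0$. Use exact gradients and any positive step sizes.

Start the agents on one side of $\Gra_1$ at $(1,\ldots,1)$ and the others at $(-1,\ldots,-1)$. By induction, \eqref{eq:alg} gives
\[
x_1^{(j)}(t+1)=\pro{\Om_1}{-(1+\alpha_t)x_1^{(j)}(t)}=-x_1^{(j)}(t).
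\]
The actions oscillate forever. Thus connectivity alone is not sufficient, and Assumption~\ref{as:graph} admits every connected graph on which Theorem~\ref{th:main} can hold.

\section{Conclusion}\label{sec:conclusion}
Convergence of gradient play in strictly monotone $n$-cluster games follows from the sign property \eqref{eq:key}, compactness, and a scalar recursion. Continuous gradients, vanishing non-summable step sizes, and summable weighted errors are sufficient. Since the constant in Proposition~\ref{prop:step} comes from compactness, the proof, like that of \cite{TZA}, gives no convergence rate.

\section*{Appendix}
The following is a standard form of the easy half of L\'evy's conditional Borel--Cantelli lemma.

\begin{lemma}\label{lem:levy}
Let $\eta_t\ge0$ be random variables. If $\sum_t\E_t\eta_t<\infty$ almost surely, then $\sum_t\eta_t<\infty$ almost surely.
\end{lemma}
\begin{proof}
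Fix a positive integer $N$, and let $I_t$ be the indicator of the event $\sum_{k\le t}\E_k\eta_k\le N$. It is $\cF_t$-measurable, so
\[
\E\sum_tI_t\eta_t=\E\sum_tI_t\,\E_t\eta_t\le N.
\]
Hence $\sum_t\eta_t$ is almost surely finite on the event $\sum_t\E_t\eta_t\le N$, where all $I_t$ equal one. Let $N\to\infty$.
\end{proof}

\end{document}
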